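# Sharp Error Bounds for Robust Solution Sets of Convex Polynomial Programs under Data Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how far a nearly feasible, nearly optimal point of an uncertain convex program can lie from the robust solution set. The data are convex polynomials of degree at most $d$, with $d$ even, whose dependence on the uncertain parameters is concave and twice continuously differentiable. For any compact spectrahedral uncertainty sets, the best Hölder exponent valid on bounded sets for all such programs is shown to be $d^{-k}$. Here $k$ is the sum of the depths of the sets, measured by chains of tangent cones. The exponent does not depend on the number of variables, and every ellipsoid has depth two. The same formula holds for compact convex semialgebraic uncertainty sets once $d$ is large. The paper also finds the best exponent for $\ell_\nu$-balls of dimension at least two, for all $1<\nu<\infty$, all even $d$ and any number of constraints. It need not be multiplicative: for quadratic programs with one, two and three functions under $\ell_{3/2}$-uncertainty, it equals $1/4$, $1/20$ and $1/140$. An application to uncertain fractional programs is given.

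**Keywords** Robust optimization · robust solution sets · Hölder error bounds · convex polynomial programs · spectrahedral uncertainty · facial reduction

**AMS Classification** 90C25, 90C31, 90C17, 90C20.

## 1 Introduction

A characterization of the solution set of a convex program, such as that of Mangasarian [1], identifies the points that are exactly optimal. Jeyakumar, Lee and Li [2] obtained such characterizations for programs that depend concavely on uncertain data. They showed that the Lagrangian of one worst-case scenario is constant on the robust solution set. They then described this set for quadratic, SOS-convex and fractional programs.

A numerical method, however, returns a point that is only nearly feasible and nearly optimal. How far can such a point be from the robust solution set $S$, and how does the answer depend on the uncertainty sets? Let $R(x)$ be the larger of the worst-case constraint violation and the excess of the worst-case objective over its optimal value. For prescribed uncertainty sets, we seek the least order $\gamma$ such that every convex polynomial program of degree at most $d$ satisfies

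$$\operatorname{dist}(x,S)^\gamma\le c\,R(x)$$

on bounded sets. The constant $c$ may depend on the program and on the bounded set.

Bounds of this type go back to Hoffman [3] for linear systems, Wang and Pang [4] for convex quadratic systems, and Sturm [5] for linear matrix inequalities. Lourenço [6] and Lindstrom, Lourenço and Pong [7] developed a general theory for affine conic systems, including optimal exponents for a $p$-cone. Convex polynomials without uncertainty are treated in [8–10], and uncertain linear systems in [11]. For polynomial systems with parameters, Li, Mordukhovich, Nghia and Pham [12] give explicit orders without assuming convexity. Those orders grow exponentially with the numbers of variables and parameters.

This work has two aims. The first is to show that, for spectrahedral uncertainty sets and smooth concave dependence on the parameters, the optimal order is

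$$d^{\,k(\mathcal U)+k(\mathcal V_1)+\cdots+k(\mathcal V_m)}.$$

Here $\mathcal U$ and $\mathcal V_i$ are the uncertainty sets of the objective and the constraints, and $k$ is the depth defined in Section 2. The order is optimal for each individual choice of the sets. For example, a convex quadratic objective under ellipsoidal uncertainty, minimized over a polyhedron, grows at least like the fourth power of the distance near $S$, in all dimensions.

The second aim is to find the optimal order for $\ell_\nu$-norm balls, where this formula can fail. Multiplying the losses of successive reduction steps can then overestimate the order, because a later step limits the loss in an earlier one. Accounting for this interaction gives an exact formula. In both cases the extremal programs are SOS-convex, depend affinely on the parameters, and satisfy the Slater condition used in [2].

Our reduction iterates the constant Lagrangian property of [2], and is a form of the facial reduction of Borwein and Wolkowicz [13]. The idea of following errors through such a reduction comes from [4–7]. To our knowledge, the two optimal-order formulas are new.

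Section 2 introduces the model and the depth. Section 3 proves the general error bound and its sharpness. Section 4 specializes them to standard uncertainty sets. Section 5 treats norm balls, Section 6 treats fractional programs, and Section 7 concludes.

## 2 Preliminaries

Throughout, $d\ge2$ is an even integer and $\|\cdot\|$ is the Euclidean norm. We write $\operatorname{aff}$ for the affine hull and $\operatorname{ri}$ for the relative interior. The tangent cone of a closed convex set $\mathcal V$ at $v\in\mathcal V$ is $T_{\mathcal V}(v)=\operatorname{cl}(\mathbb R_+(\mathcal V-v))$. The lineality space of a convex cone $C$ is $\operatorname{lin}C=C\cap(-C)$. A spectrahedron is the solution set of a linear matrix inequality.

We write $a(x)\lesssim b(x)$ if, on each bounded set of the points $x$ under consideration, $a(x)\le c\,b(x)$ for some constant $c$. We often use Hoffman's lemma [3]: the distance to the solution set of a consistent finite linear system is at most a constant times the largest violation.

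Let $X\subseteq\mathbb R^n$ be a polyhedron, and let $\mathcal V_i\subseteq\mathbb R^{q_i}$, $i\in I$, be finitely many nonempty compact convex sets. Consider

$$x\in X,\qquad g_i(x,v)\le0\quad\forall v\in\mathcal V_i,\ i\in I.\tag{1}$$

**Assumption 2.1.** *Each $g_i(\cdot,v)$ is a polynomial of degree at most $d$, whose coefficients are $C^2$ functions of $v$ near $\mathcal V_i$. It is convex on $\operatorname{aff}X$ for each $v\in\mathcal V_i$. For each $x\in X$, the function $g_i(x,\cdot)$ is concave on $\mathcal V_i$.*

We call (1) a *system* if Assumption 2.1 holds and its solution set $S$ is nonempty. A *Slater point* is a point of $X$ at which all inequalities in (1) are strict.

**Definition 2.1. (Order of an error bound)** *The residual of (1) is*

$$R(x)=\max\Big\{0,\ \max_{i\in I}\max_{v\in\mathcal V_i}g_i(x,v)\Big\}.$$

*The system has an error bound of order $\gamma$ if $\operatorname{dist}(x,S)^\gamma\lesssim R(x)$ for $x\in X$. The optimal order for given uncertainty sets is the infimum of the orders valid for all systems with those sets, in any number of variables.*

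Our main object is the robust counterpart

$$(RP)\qquad\min_{x\in X}\ \max_{u\in\mathcal U}f(x,u)\quad\text{s.t.}\quad g_i(x,v)\le0\quad\forall v\in\mathcal V_i,\ i=1,\dots,m.$$

We assume that $f$ and the $g_i$ satisfy Assumption 2.1, and that the optimal value $f^*$ is attained. The robust solution set is then the solution set of (1) with $I=\{0,\dots,m\}$, $g_0=f-f^*$ and $\mathcal V_0=\mathcal U$. At a robust feasible point, $R(x)=\max_uf(x,u)-f^*$.

We need an estimate for one convex polynomial. It is of a known type [8, 9], and we include a proof of the form used here.

**Lemma 2.1.** *Let $P$ be a polynomial of degree at most $d$ that is convex on $\operatorname{aff}X$ and nonnegative on $X$. If $Z=\{x\in X:P(x)=0\}$ is nonempty, then $Z$ is a polyhedron and $\operatorname{dist}(x,Z)\lesssim P(x)^{1/d}$ for $x\in X$.*

*Proof.* Translate so that $0\in Z$, and work in $\operatorname{aff}X$. Write $P(x)=\langle b,x\rangle+D(x)$ with $b=\nabla P(0)$. Convexity gives $D\ge0$, and optimality of $0$ gives $\langle b,x\rangle\ge0$ on $X$.

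The zero set $L$ of $D$ is convex. A polynomial that vanishes on a convex set vanishes on its affine hull, so $L$ is a subspace. By convexity, $D(x+l)=D(x)$ for $l\in L$. Moreover,

$$Z=\{x\in X\cap L:\langle b,x\rangle=0\}.$$

Let $h\in L^\perp$ be a unit vector and let $0<t\le1$. On $[0,1]$, the polynomial $s\mapsto D(sth)$ takes values in $[0,D(th)]$. Its coefficients are therefore bounded by $c_dD(th)$, where $c_d$ depends only on $d$. Evaluation at $s=1/t$ gives

$$D(h)\le(d+1)c_d\,t^{-d}D(th).$$

The values $D(h)$ are bounded away from zero, and $D(th)\ge D(h)$ for $t\ge1$. Hence $\operatorname{dist}(x,L)^d\lesssim D(x)$. On $X$, both $D(x)$ and $\langle b,x\rangle$ lie in $[0,P(x)]$, so Hoffman's lemma completes the proof. □

The next definition uses iterated tangent cones, studied as lexicographic tangents by Roshchina and Tunçel [14].

**Definition 2.2. (Depth)** *The depth of a closed convex cone $C$ is the largest $k$ for which there are cones $C_0=C,C_1,\dots,C_k$ with*

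$$C_j=T_{C_{j-1}}(h_j)=\operatorname{cl}(C_{j-1}+\mathbb Rh_j),\qquad h_j\in C_{j-1}\setminus\operatorname{lin}C_{j-1}.\tag{2}$$

*The depth $k(\mathcal V)$ of a nonempty compact convex set $\mathcal V$ is the depth of $\mathbb R_+(\{1\}\times\mathcal V)$. We put $k(\emptyset)=0$.*

Each step in (2) enlarges the lineality space, so $k(\mathcal V)\le\dim\mathcal V+1$.

Let $T=T_{\mathcal V}(v)$. A *vertex figure* $\mathcal V/v$ is a compact base of the pointed cone $T\cap(\operatorname{lin}T)^\perp$. It is empty exactly when $v\in\operatorname{ri}\mathcal V$. The tangent cone of $\mathbb R_+(\{1\}\times\mathcal V)$ at $(1,v)$ is $\mathbb R(1,v)\oplus(\{0\}\times T)$. Since depth is unchanged by linear isomorphisms and by removal of the lineality space,

$$k(\mathcal V)=1+\max_{v\in\mathcal V}k(\mathcal V/v).\tag{3}$$

**Definition 2.3. (Regular uncertainty sets)** *Let $p\ge2$. A compact convex set $\mathcal V$ is $p$-regular if the following holds for $\mathcal W=\mathcal V$ and for all iterated vertex figures $\mathcal W$ of $\mathcal V$. For each $w\in\mathcal W$, there is a constant $c$ such that*

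$$\operatorname{dist}(w+h,\mathcal W)\le c\,\|h\|^{p/(p-1)}\qquad\text{for all }h\in T_{\mathcal W}(w),\ \|h\|\le1.$$

It suffices to check small $h$. A $p$-regular set is also regular for every larger value of $p$.

**Lemma 2.2.**

*(i) Every compact spectrahedron is $2$-regular.*

*(ii) For $1<\nu<\infty$, the unit $\ell_\nu$-ball is $p$-regular with $p=\max\{2,\nu/(\nu-1)\}$.*

*(iii) Every compact convex semialgebraic set is $p$-regular for some $p$.*

*Proof.* (i) Restrict to the affine hull and remove the common kernel of the defining matrices. Then $\mathcal V=\{v:B(v)\succeq0\}$, with $B(v^\circ)\succ0$ for some $v^\circ$. Let $B'$ be the linear part of $B$, and fix $v\in\mathcal V$.

If $h$ is tangent at $v$, the quadratic form $B'(h)$ is nonnegative on $\ker B(v)$. Conversely, for small $h$ with this property, a Schur complement gives $B(v+h)\succeq-c\|h\|^2I$. Moving towards $v^\circ$ then shows that $\operatorname{dist}(v+h,\mathcal V)=O(\|h\|^2)$. This proves the estimate. It also shows that the tangent cones, and hence the vertex figures, are again spectrahedra.

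(ii) The gradient of $\psi(v)=\sum_l|v_l|^\nu$ is locally Hölder with exponent $\min\{\nu,2\}-1$. For a tangent vector $h$ at a boundary point $v$, this gives $\psi(v+h)\le1+c\|h\|^{\min\{\nu,2\}}$. Rescaling $v+h$ proves the estimate. All nonempty vertex figures are singletons.

(iii) For $\mathcal W$ and $w$ as in Definition 2.3, put

$$\omega(t)=\max\{t^{-1}\operatorname{dist}(w+th,\mathcal W):h\in T_{\mathcal W}(w),\ \|h\|\le1\}.$$

Each quotient decreases to zero as $t\downarrow0$, so $\omega(t)\to0$ by Dini's theorem. The pairs $(\mathcal W,w)$ form finitely many semialgebraic families. By quantifier elimination [15], there is an integer $D$, independent of the pair, such that the graph of $\omega$ near $0$ lies on an algebraic curve of degree at most $D$. The Newton polygon of this curve gives $\omega(t)=O(t^{1/D})$. Take $p=D+1$. □

## 3 Error Bounds for Solution Sets

We begin with a quantitative counterpart of [2, Theorem 3.1]. It replaces one uncertainty set by a vertex figure and measures the resulting loss of accuracy.

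**Lemma 3.1. (Reduction at a worst-case scenario)** *Suppose that the system (1) has $p$-regular uncertainty sets and no Slater point. Then there are $i\in I$, $\bar v\in\mathcal V_i$ and a polyhedron $X^+$ with $S\subseteq X^+\subseteq X$ such that the following hold, where $G(x)=\nabla_vg_i(x,\bar v)$.*

*(a) We have $|g_i(x,\bar v)|\lesssim R(x)$ on $X$. On $X^+$, the vector $G(x)$ is orthogonal to $\operatorname{lin}T_{\mathcal V_i}(\bar v)$.*

*(b) Replace $X$ by $X^+$, and replace the $i$-th constraint by*

$$\langle G(x),h\rangle\le0\qquad\forall h\in\mathcal V_i/\bar v,$$

*deleting it if $\mathcal V_i/\bar v$ is empty. The result is a system with solution set $S$.*

*(c) Let $R^+$ be its residual, and let $x^+$ be the projection of $x\in X$ onto $X^+$. Then*

$$\|x^+-x\|+R^+(x^+)\lesssim R(x)^{1/d}+R(x)^{1/p}\|G(x)\|^{1-1/p}.\tag{4}$$

*The last term can be omitted if $\bar v\in\operatorname{ri}\mathcal V_i$.*

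*Proof.* Apply the convex theorem of the alternative and then the minimax theorem [16, Theorem 21.1 and Corollary 37.3.2]. They give $\lambda_j\ge0$ with $\sum_j\lambda_j=1$, and $\bar v_j\in\mathcal V_j$, such that

$$P(x):=\sum_{j\in I}\lambda_jg_j(x,\bar v_j)\ge0\qquad\forall x\in X.$$

Since $P\le R$, the set $Z=\{x\in X:P(x)=0\}$ contains $S$. It is a polyhedron by Lemma 2.1.

Choose $i$ with $\lambda_i>0$. Write $g=g_i$, $\mathcal V=\mathcal V_i$, $\bar v=\bar v_i$ and $T=T_{\mathcal V}(\bar v)$. From $P\ge0$ we obtain

$$-R(x)/\lambda_i\le g(x,\bar v)\le R(x)\qquad\forall x\in X.\tag{5}$$

On $\operatorname{aff}Z$, the convex summands of $P$ add up to zero, so each of them is affine there. Hence $Z'=\{x\in Z:g(x,\bar v)=0\}$ is a polyhedron, and it contains $S$ by (5).

For $x\in\operatorname{aff}Z'$ and $v\in\mathcal V$,

$$\langle G(x),v-\bar v\rangle=\lim_{t\downarrow0}t^{-1}g\big(x,\bar v+t(v-\bar v)\big).$$

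It follows that, for every $h\in T$, the polynomial $\langle G(\cdot),h\rangle$ is convex on $\operatorname{aff}Z'$. It has degree at most $d$, and it is affine there when $h\in\operatorname{lin}T$. Thus

$$X^+=\{x\in Z':\langle G(x),h\rangle=0\ \ \forall h\in\operatorname{lin}T\}$$

is a polyhedron. For $x\in Z'$, concavity shows that $g(x,\cdot)\le0$ on $\mathcal V$ if and only if $\langle G(x),h\rangle\le0$ for all $h\in T$. This proves (a) and (b).

To prove (c), put $\varepsilon=R(x)$ and

$$\eta=\max\{\langle G(x),h\rangle:h\in T,\ \|h\|\le1\}.$$

By boundedness we may assume that $\varepsilon\le1$. The case $\varepsilon=0$ is trivial.

Lemma 2.1 gives $z\in Z$ with $\|z-x\|\lesssim\varepsilon^{1/d}$. The equations defining $X^+$ inside $Z$ are affine on $\operatorname{aff}Z$. By (5) and local Lipschitz continuity, their violation at $z$ is $\lesssim\varepsilon^{1/d}+\eta$. Hoffman's lemma and local Lipschitz continuity now give

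$$\|x^+-x\|+R^+(x^+)\lesssim\varepsilon^{1/d}+\eta.\tag{6}$$

Let $h$ attain $\eta$, and put $p'=p/(p-1)$. For $0<t\le1$, regularity provides $v\in\mathcal V$ with $\|v-\bar v-th\|\le ct^{p'}$. By (5), $g(x,v)-g(x,\bar v)\lesssim\varepsilon$. Taylor's formula therefore gives, uniformly in $t$,

$$t\eta\lesssim\varepsilon+\|G(x)\|t^{p'}+t^2.\tag{7}$$

Take $t=\min\{\varepsilon^{1/2},(\varepsilon/\|G(x)\|)^{1/p'}\}$, where the second entry is $+\infty$ if $G(x)=0$. The right side of (7) is at most $3\varepsilon$, so

$$\eta\lesssim\varepsilon^{1/2}+\varepsilon^{1/p}\|G(x)\|^{1-1/p}.$$

Since $d\ge2$, this and (6) prove (4).

If $\bar v\in\operatorname{ri}\mathcal V$, we can take $v=\bar v+th$ for all $t$ up to some fixed $t_0>0$. The middle term of (7) then disappears, and $t=t_0\varepsilon^{1/2}$ gives $\eta\lesssim\varepsilon^{1/2}$. □

**Theorem 3.1. (Dimension-free error bound)** *Suppose that the uncertainty sets of the system (1) are $p$-regular, and let $k=\sum_ik(\mathcal V_i)$. Then the system has an error bound of order $\gamma=\max\{d,p\}^k$. If $S$ is bounded, there is a constant $c$ such that*

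$$\operatorname{dist}(x,S)\le c\big(R(x)^{1/\gamma}+R(x)\big)\qquad\forall x\in X.$$

*Proof.* Suppose first that $\hat x$ is a Slater point, with all constraint values at most $-\sigma<0$. By convexity,

$$\frac{\sigma x+R(x)\hat x}{\sigma+R(x)}\in S\qquad\forall x\in X.$$

Hence $\operatorname{dist}(x,S)\lesssim R(x)$. This includes the case $I=\emptyset$.

Otherwise apply Lemma 3.1. The new uncertainty sets are $p$-regular, and their total depth is at most $k-1$ by (3). The right side of (4) is $\lesssim R(x)^{1/\max\{d,p\}}$. The first assertion follows by induction on $k$.

If $S$ is bounded, then $R$ is at least some $c_0>0$ at the points of $X$ at distance $1$ from $S$. Since $R$ is convex on $X$, we have $R(x)\ge c_0\operatorname{dist}(x,S)$ at all greater distances. This proves the second assertion. □

The chain of inequalities $x_j^d\le x_{j-1}$ is a standard source of slow growth [4, 10]. We now show that a single uncertain function can carry as many links of this chain as its uncertainty set has depth.

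**Theorem 3.2. (Extremal programs)** *Let $\mathcal U=\mathcal V_0,\mathcal V_1,\dots,\mathcal V_m$ be any nonempty compact convex sets, and let $k=\sum_ik(\mathcal V_i)$. There is a problem (RP) with $X=\mathbb R^k$ that has the following properties.*

*(i) Its data are separable convex polynomials of degree at most $d$, affine in the uncertain parameters.*

*(ii) Its robust solution set is $\{0\}$, and $f^*=0$.*

*(iii) For $0<\tau<1$, there is a strictly feasible point $x(\tau)$ with $\|x(\tau)\|\ge\tau$ and $\max_uf(x(\tau),u)\le\tau^{d^k}$.*

*Proof.* First consider one set $\mathcal V$, of depth $e$. Choose a chain (2) of length $e$ starting from $C_0=\mathbb R_+(\{1\}\times\mathcal V)$, scaled so that $h_1$ has first coordinate $1$.

Since $-h_j\notin C_{j-1}$, there is a linear form $\ell_j$ that is nonnegative on $C_{j-1}$ and satisfies $\ell_j(h_j)=1$. We take $\ell_1$ to be the first coordinate. For $l>j$ we have $\pm h_j\in C_{l-1}$, so $\ell_l(h_j)=0$. Define

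$$g(x,v)=\sum_{j=1}^e\ell_j(1,v)\,(x_j^d-2x_{j-1}).\tag{8}$$

This function is convex in $x$ for $v\in\mathcal V$.

We claim that $x_0=0$ and $\max_vg(x,v)\le0$ force $x_1=\dots=x_e=0$. Indeed, the linear form $Y=\sum_j(x_j^d-2x_{j-1})\ell_j$ is then nonpositive on $C_0$. Suppose that it is nonpositive on $C_{j-1}$ and that $x_0=\dots=x_{j-1}=0$. Then $x_j^d=Y(h_j)\le0$. Thus $x_j=0$ and $Y(h_j)=0$, so $Y$ is nonpositive on $C_j$. The claim follows by induction.

Now divide $x_1,\dots,x_k$ into consecutive blocks of lengths $k(\mathcal V_0),\dots,k(\mathcal V_m)$. Define $f,g_1,\dots,g_m$ by (8) on these blocks. In $f$ put $x_0=0$. In each $g_i$, let the last variable of the preceding block play the role of $x_0$.

The origin is feasible with value zero. By the claim, it is the only feasible point whose value is at most zero. This proves (i) and (ii).

Finally, take $x_j=\tau^{d^{k-j}}$ for $j=1,\dots,k$. Then $x_1^d=\tau^{d^k}$, and $x_j^d-2x_{j-1}<0$ for $j\ge2$. Since $\ell_1(1,v)=1$ in each block, (iii) follows. □

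**Corollary 3.1. (Optimal order)** *Let $k$ be the total depth of the uncertainty sets. If they are spectrahedra, the optimal order is $d^k$ for every even $d\ge2$. If they are semialgebraic, it is finite for every $d$, and it equals $d^k$ for all sufficiently large even $d$.*

*Proof.* Combine Lemma 2.2 with Theorems 3.1 and 3.2. □

Concavity is needed for the multiplier characterization of [2], and it is needed here as well.

**Example 3.1. (Failure without concavity)** Let $\mathcal U$ be the Euclidean unit ball of $\mathbb R^q$, which has depth $2$. With $x_0=0$, put

$$f(x,u)=\sum_{j=1}^qu_j^2\,(x_j^2-2x_{j-1}).$$

Each $f(\cdot,u)$ is a convex quadratic. The worst-case objective is $\max\{0,\max_j(x_j^2-2x_{j-1})\}$, whose only minimizer is $0$. At $x_j=\tau^{2^{q-j}}$, its value is $\tau^{2^q}$. So no order below $2^q$ is valid, whereas concave dependence would give order $4$.

## 4 Error Bounds under Commonly Used Uncertainty Sets

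To apply Corollary 3.1, it remains to compute depths.

**Proposition 4.1. (Depths of standard sets)** *The following values hold.*

| Uncertainty set | Depth |
|---|---|
| A single point | $1$ |
| An ellipsoid of any positive dimension | $2$ |
| A polytope of dimension $q$, with any number of vertices | $q+1$ |
| The spectral norm ball of symmetric $q\times q$ matrices | $q+1$ |
| An intersection of $s$ ellipsoids with a common interior point | at most $s+1$ |
| A product $\mathcal V\times\mathcal W$ | $k(\mathcal V)+k(\mathcal W)-1$ |

*Proof.* The nonempty vertex figures of an ellipsoid are points. Those of a $q$-dimensional polytope are polytopes of dimension at most $q-1$, with equality at the vertices. So (3) gives the first three rows.

Depth is additive on products of cones. Indeed, each step of (2) advances at least one factor, and the factors can be advanced separately. Since $T_{\mathcal V\times\mathcal W}(v,w)=T_{\mathcal V}(v)\times T_{\mathcal W}(w)$, this gives the last row.

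Let $S^a_+$ denote the positive semidefinite cone of order $a$. Up to lineality, its tangent cone at a matrix of rank $b$ is $S^{a-b}_+$, so its depth is $a$. Up to lineality, the tangent cones of the spectral norm ball are the cones $S^a_+\times S^b_+$ with $a+b\le q$. Here $a$ and $b$ are the multiplicities of the eigenvalues $1$ and $-1$. This gives the fourth row.

In the fifth row, each tangent cone is an intersection of at most $s$ half-spaces. Its pointed part therefore has dimension at most $s$. □

Thus the optimal order under scenario uncertainty depends on the dimension of the convex hull of the scenarios, and not on their number. Under ellipsoidal uncertainty, it does not depend on the dimension either.

**Corollary 4.1. (Ellipsoidal data uncertainty)** *If $\mathcal U,\mathcal V_1,\dots,\mathcal V_m$ are ellipsoids of positive dimension, the optimal order for (RP) is $d^{2m+2}$.*

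*Suppose in addition that $m=0$, that $f$ is affine in $u$, and that $f(a,\cdot)$ is nonconstant on $\mathcal U$ for some $a\in S$. Then (RP) has an error bound of order $d$.*

*Proof.* The first assertion follows from Corollary 3.1 and Proposition 4.1.

For the second, apply Lemma 3.1 once with $p=2$. Either no constraint remains, or a single constraint $\langle G(x),h\rangle\le0$ remains. In the latter case, $\langle G(a),h\rangle=0$ and Lemma 3.1(a) would make $f(a,\cdot)$ constant on $\mathcal U$. So the reduced system has the Slater point $a$, and (4) gives order $d$. □

In particular, consider a convex quadratic objective with affine ellipsoidal uncertainty, minimized over a polyhedron. Quadratic growth can fail only if the cost of every robust solution is independent of the uncertain parameter.

## 5 Error Bounds under Norm Uncertainty

In this section there are $M=m+1$ uncertain functions. Each uncertainty set is a unit $\ell_\nu$-ball of dimension at least two, with the same $1<\nu<\infty$. Put

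$$p=\max\Big\{2,\frac{\nu}{\nu-1}\Big\},\qquad\kappa=\max\{p,d^2\},$$

and define

$$\Gamma_j=\kappa^{M-j}(pd)^j-(p-1)\sum_{l=1}^jp^{\,j-l}d^{\,l},\qquad\Gamma=\max_{0\le j\le M}\Gamma_j.\tag{9}$$

Each function is reduced at most twice by Lemma 3.1. When $p>d$, multiplying the separate losses gives the order $(pd)^M$. However, a second reduction forces the factor $\|G(x)\|$ in the first reduction to be small. The next lemma measures the resulting gain.

**Lemma 5.1.** *Let $0\le L_0\le\dots\le L_N$. Suppose that $\{1,\dots,N\}$ is partitioned into at most $M$ groups, each of one of the following kinds:*

*(A) one or two indices $s$, each satisfying $L_s\le dL_{s-1}$;*

*(B) one index $s$, satisfying $L_s\le pL_{s-1}$;*

*(C) two indices $r<s$, satisfying $L_r\le dL_{r-1}$ and $L_s\le pL_{s-1}-(p-1)L_r$.*

*Then $L_N\le\Gamma L_0$.*

*Proof.* If $L_0=0$, all terms vanish. So assume that $L_0=1$. Define $\bar L_s$ by $\bar L_0=1$ and by equality in all the conditions (A)–(C).

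By induction, $\bar L$ is nondecreasing and $L_s/L_{s-1}\le\bar L_s/\bar L_{s-1}$. Only the second index of a group (C) needs comment. There, the induction hypothesis gives

$$\frac{L_s}{L_{s-1}}\le p-(p-1)\frac{L_r}{L_{s-1}}\le p-(p-1)\frac{\bar L_r}{\bar L_{s-1}}=\frac{\bar L_s}{\bar L_{s-1}},$$

and the last ratio is at least $1$. Hence $L_N\le\bar L_N$.

Let $a_s\in\{d,p\}$ be the leading coefficient in the condition for the index $s$, and let $j$ be the number of groups (C). Unrolling the recursion gives

$$\bar L_N=\prod_{s=1}^Na_s-(p-1)\sum_{\{r<s\}\text{ of kind (C)}}\bar L_r\prod_{t>s}a_t.$$

The first product is at most $\kappa^{M-j}(pd)^j$.

At each index $r$ in the sum, $\bar L$ is multiplied by $d$. So the $j$ numbers $\bar L_r$, in increasing order, are at least $d,d^2,\dots,d^j$. The $j$ products $\prod_{t>s}a_t$, in increasing order, are at least $1,p,\dots,p^{j-1}$. By the rearrangement inequality, the sum is at least $\sum_{l=1}^jp^{j-l}d^l$. Thus $\bar L_N\le\Gamma_j$. □

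**Theorem 5.1. (Optimal order under norm uncertainty)** *Every system with these $M$ uncertainty sets has an error bound of order $\Gamma$. No smaller order is valid for all of them. This remains true for problems (RP) with strictly feasible constraints and separable convex data that are affine in the parameters, even if only feasible points are considered.*

*Proof.* [Upper bound] Apply Lemma 3.1 until the system has a Slater point. Suppose that this takes $N$ steps, and let $X_t$ and $R_t$ be the polyhedron and the residual after step $t$.

For $x\in X\setminus S$, put $x^0=x$, and let $x^t$ be the projection of $x^{t-1}$ onto $X_t$. Define

$$\delta_t=\max_{0\le l\le t}\big(R_l(x^l)+\|x^l-x\|\big).$$

Then $0<R(x)=\delta_0\le\dots\le\delta_N$. Since the final system has a Slater point, $\operatorname{dist}(x,S)\lesssim\delta_N$.

Say that a step *opens* a function if it replaces its ball by a singleton. Say that it *closes* the function if it deletes that singleton. Any other step deletes a function at an interior point of its ball. By the last sentence of Lemma 3.1, every step that is not an opening step satisfies

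$$\delta_t\lesssim\delta_{t-1}^{1/d}.\tag{10}$$

An opening step satisfies

$$\delta_t\lesssim\delta_{t-1}^{1/d}+\delta_{t-1}^{1/p}\|G(x^{t-1})\|^{1-1/p}.\tag{11}$$

If the function is never closed, we use only $\|G(x^{t-1})\|\lesssim1$ in (11).

Suppose instead that the function is closed at step $e>t$, and let $\{h\}$ be its singleton. Lemma 3.1(a) at step $e$ gives $|\langle G(x^{e-1}),h\rangle|\lesssim\delta_{e-1}$. Since $x^{e-1}\in X_t$, Lemma 3.1(a) at step $t$ shows that $G(x^{e-1})$ is orthogonal to the hyperplane $h^\perp$. Hence $\|G(x^{e-1})\|\lesssim\delta_{e-1}$.

Also $\|x^{t-1}-x^{e-1}\|\le2\delta_{e-1}$, so $\|G(x^{t-1})\|\lesssim\delta_{e-1}$. Thus (11) becomes

$$\delta_t\lesssim\delta_{t-1}^{1/d}+\delta_{t-1}^{1/p}\,\delta_{e-1}^{1-1/p}.\tag{12}$$

Let $x$ range over a bounded set, let $K$ be an upper bound for $\delta_N$ there, and put $L_s=\log(K/\delta_{N-s})$. In each opening inequality, keep the larger of the two terms. Then take logarithms and group the steps by the function that they reduce.

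We obtain the hypotheses of Lemma 5.1 up to bounded additive errors. In particular, the second term of (12) gives a group (C), with $r=N-e+1$ and $s=N-t+1$. Only finitely many homogeneous linear systems arise in this way. By Hoffman's lemma, $(L_s)$ lies within a bounded distance of an exact solution of one of them.

Lemma 5.1 now gives $L_N\le\Gamma L_0+O(1)$. Equivalently, $\delta_N^\Gamma\lesssim\delta_0$, which proves the upper bound.

[Lower bound] If $\nu\ge2$, then $\Gamma=d^{2M}$. The balls have depth $2$, so Theorem 3.2 applies. Assume therefore that $\nu<2$, so that $p$ is the conjugate exponent of $\nu$. Put

$$\Psi(\alpha,\beta,w;v)=-(1+v_1)\alpha-(1-v_1)\beta+v_2w.$$

For $v$ in the ball, this is convex in the decision variables whenever $\alpha,\beta$ are concave and $w$ is affine. Its worst-case value is

$$\|(\beta-\alpha,w)\|_p-\alpha-\beta.$$

We use two consequences of this formula.

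* If the worst-case value is nonpositive, then $\alpha,\beta\ge0$, and $\alpha=0$ implies $w=0$.
* If $0<\alpha\le\beta$ and $|w|^p\le\alpha\beta^{p-1}$, then the worst-case value is negative. Indeed, $(\beta-\alpha)^p+\alpha\beta^{p-1}<(\beta+\alpha)^p$.

Fix $0\le j\le M$. Put $N=M$ if $p\ge d^2$, and $N=2M-j$ otherwise. Let $n=N+j$. We use variables $z_0,\dots,z_n$, and write $\pi_s=2z_s-z_{s-1}^d$.

Take the $j$ functions

$$\Psi(z_{N+l},\,\pi_l,\,z_{N+l-1};v),\qquad l=1,\dots,j.\tag{13}$$

If $p\ge d^2$, add the $M-j$ functions

$$\Psi(z_s,\,1,\,z_{s-1};v),\qquad s=j+1,\dots,N.\tag{14}$$

If $p<d^2$, add instead the $M-j$ functions

$$\Psi(\pi_{s+1},\,\pi_s,\,0;v),\qquad s=j+1,j+3,\dots,N-1.\tag{15}$$

Exactly one of these $M$ functions contains $z_n$. Set $z_n=0$ in that function and take it as the objective. Take the others as constraints on $(z_0,\dots,z_{n-1})\in\mathbb R^n$.

Suppose that all $M$ worst-case values are nonpositive. Starting from $z_n=0$, the functions (13) force $z_s=0$ for $s\ge N$. The functions (14) or (15) then force $z_s=0$ for $s\ge j$. Finally, the inequalities $\pi_l\ge0$ from (13) force the remaining variables to vanish. The origin is feasible with value zero, so $S=\{0\}$ and $f^*=0$.

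Now put $L_0=1$. Define $L_s=dL_{s-1}$ for $1\le s\le j$. For $j<s\le N$, define $L_s=pL_{s-1}$ in case (14) and $L_s=dL_{s-1}$ in case (15). Lastly, define

$$L_{N+l}=pL_{N+l-1}-(p-1)d^l,\qquad l=1,\dots,j.$$

This sequence is nondecreasing, with $L_N=\kappa^{M-j}d^j$ and $L_n=\Gamma_j$.

For $0<\tau<1$, substitute $z_s=\tau^{L_s}$, at first also for $s=n$. Every $\pi_s$ that occurs then equals $z_s$. All $M$ functions satisfy $0<\alpha\le\beta$ and $|w|^p\le\alpha\beta^{p-1}$, so their worst-case values are negative.

Resetting $z_n$ to zero affects only the objective, and changes it by at most $4\tau^{\Gamma_j}$. We obtain a strictly feasible point at distance at least $\tau$ from $S$, with value at most $4\tau^{\Gamma_j}$. Hence no order below $\Gamma_j$ is valid. Maximizing over $j$ completes the proof. □

**Remark 5.1.** For one uncertain function, (9) gives $\Gamma=\max\{p,d^2\}$. If $p\le d$, it gives $\Gamma=d^{2M}$. If $p>d$, then $\Gamma<(pd)^M$ for every $M$, while $\Gamma/(pd)^M\to1$ as $M\to\infty$. So the depth formula holds for every number of $\ell_\nu$-balls exactly when $p\le d$.

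**Example 5.1. (A quadratic program of order 20)** Let $d=2$ and $\nu=3/2$, so that $p=3$. Theorem 5.1 gives the following orders.

| Number $M$ of uncertain functions | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Optimal order for ellipsoids | 4 | 16 | 64 | 256 |
| Optimal order for $\ell_{3/2}$-balls | 4 | 20 | 140 | 1036 |
| Product $(pd)^M$ of the separate losses | 6 | 36 | 216 | 1296 |

For $M=2$, the extremal robust counterpart is

$$\min_{z\in\mathbb R^4}\ \big\|(2z_1-z_0^2,\ z_3)\big\|_3-(2z_1-z_0^2)\quad\text{s.t.}\quad\max\{z_2^2-2z_3,\ z_1^2-2z_2\}\le0.$$

Its only solution is $0$. At the strictly feasible point $z=(\tau,\tau^2,\tau^4,\tau^8)$, the objective equals

$$(\tau^6+\tau^{24})^{1/3}-\tau^2=\tfrac13\tau^{20}+O(\tau^{38}).$$

## 6 Error Bounds for Uncertain Fractional Programs

Let $F$ be the feasible set of (RP). Following [2, Section 6], consider

$$(FP)\qquad\min_{x\in F}\ \theta(x),\qquad\theta(x)=\frac{\max_{u\in\mathcal U}f(x,u)}{\min_{w\in\mathcal W}h(x,w)}.$$

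We assume that $f$, $-h$ and the $g_i$ satisfy Assumption 2.1, and that $f\ge0$ and $h>0$ on $F$ for all parameter values. We also assume that the optimal value $\theta^*$ is attained, and denote the solution set by $S$.

**Theorem 6.1. (Optimal order for fractional programs)** *Suppose that $\mathcal U$, $\mathcal W$ and the $\mathcal V_i$ are compact spectrahedra, and put*

$$k=k(\mathcal U)+k(\mathcal W)-1+\sum_{i=1}^mk(\mathcal V_i).$$

*Then $\operatorname{dist}(x,S)^{d^k}\lesssim\theta(x)-\theta^*$ for $x\in F$. For each choice of these sets, no smaller order is valid for all such problems.*

*Proof.* Since $\theta^*\ge0$, the function $g_0=f-\theta^*h$ satisfies Assumption 2.1 with the spectrahedral uncertainty set $\mathcal U\times\mathcal W$. Together with the constraints, it defines a system with solution set $S$. On $F$,

$$R(x)=(\theta(x)-\theta^*)\min_wh(x,w)\lesssim\theta(x)-\theta^*.$$

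The bound follows from Theorem 3.1 and Proposition 4.1.

For sharpness, apply Theorem 3.2 with $\mathcal U\times\mathcal W$ as the uncertainty set of the objective. A nonnegative affine function on this product is a sum of nonnegative affine functions on the factors. So the objective (8) can be written as $g'(x,u)+g''(x,w)$, with both terms convex in $x$ and zero at $x=0$.

Take $f=1+g'$ and $h=1-g''$. Let $X$ be a box around $0$ on which $|g'|,|g''|\le1/2$. Then $\theta^*=1$ and $S=\{0\}$. For small $\tau$, we have $\theta(x(\tau))-1\le2\tau^{d^k}$, while $\|x(\tau)\|\ge\tau$. □

## 7 Conclusions

We studied convex polynomial programs with smooth concave dependence on the uncertain data, and found the best Hölder error bound for their robust solution sets on bounded sets. For spectrahedral uncertainty, the optimal order is the degree raised to the total depth of the uncertainty sets. For $\ell_\nu$-balls, it is given by (9). Neither formula involves the number of decision variables.

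These bounds also apply to optimization over a robust solution set, which arises in the bi-level problems proposed in [2]. Suppose that $X$ is a polytope, $\psi$ is Lipschitz on $X$, and an error bound of order $\gamma$ holds. Then, for all large $\rho$, the minimizers of $\psi$ over $S$ are exactly the minimizers of $\psi+\rho R^{1/\gamma}$ over $X$.

For general semialgebraic uncertainty sets and small $d$, we have shown only that the optimal order lies between $d^k$ and $\max\{d,p\}^k$, where the sets are $p$-regular and have total depth $k$. Theorem 5.1 shows that it can lie strictly between these values. A geometric formula covering all such sets remains to be found.

## References

1. Mangasarian, O.L.: A simple characterization of solution sets of convex programs. Oper. Res. Lett. 7, 21–26 (1988).
2. Jeyakumar, V., Lee, G.M., Li, G.: Characterizing robust solution sets of convex programs under data uncertainty. J. Optim. Theory Appl. 164, 407–435 (2015).
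3. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 263–265 (1952).
4. Wang, T., Pang, J.-S.: Global error bounds for convex quadratic inequality systems. Optimization 31, 1–12 (1994).
5. Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. 10, 1228–1248 (2000).
6. Lourenço, B.F.: Amenable cones: error bounds without constraint qualifications. Math. Program. 186, 1–48 (2021).
7. Lindstrom, S.B., Lourenço, B.F., Pong, T.K.: Optimal error bounds in the absence of constraint qualifications with applications to $p$-cones and beyond. Math. Oper. Res. 50 (2025).
8. Li, G.: On the asymptotically well behaved functions and global error bound for convex polynomials. SIAM J. Optim. 20, 1923–1943 (2010).
9. Ngai, H.V.: Global error bounds for systems of convex polynomials over polyhedral constraints. SIAM J. Optim. 25, 521–539 (2015).
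10. Borwein, J.M., Li, G., Yao, L.: Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets. SIAM J. Optim. 24, 498–527 (2014).
11. Chuong, T.D., Jeyakumar, V.: Robust global error bounds for uncertain linear inequality systems with applications. Linear Algebra Appl. 493, 183–205 (2016).
12. Li, G., Mordukhovich, B.S., Nghia, T.T.A., Pham, T.S.: Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates. Math. Program. 168, 313–346 (2018).
13. Borwein, J.M., Wolkowicz, H.: Regularizing the abstract convex program. J. Math. Anal. Appl. 83, 495–530 (1981).
14. Roshchina, V., Tunçel, L.: Facially dual complete (nice) cones and lexicographic tangents. SIAM J. Optim. 29, 2363–2387 (2019).
15. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998).
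16. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970).
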